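# On the optimal rate of Newton-type methods for convex composite optimization with an arbitrary outer function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast $f=h\circ F$ can be minimized, for an arbitrary closed convex function $h$ on $R^m$, by solving subproblems of the form "$h$ of an affine map plus a quadratic". Suppose that $F''$ is Lipschitz continuous and that the second-order sufficient condition holds for one multiplier. Then a stabilized Newton method, with multipliers chosen by cutting planes, converges locally with error $O(\exp(-ck^2/m))$ after $k$ subproblems, where $c>0$ is an absolute constant. No constraint qualification, uniqueness of the multiplier or initial estimate of it is needed. The subproblems are solved globally up to a tolerance, and they can be kept strongly convex if the Hessian of the Lagrangian is positive semidefinite. Conversely, for $m/2$ variables, no deterministic method based on such subproblems, with a bounded number of linear inequality constraints, improves the exponent by more than a constant factor for all $h$. In particular, no such method converges quadratically for every convex $h$.

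**Key words.** convex composite optimization – stabilized Newton method – second-order sufficient condition – superlinear convergence – oracle complexity

## 1. Introduction

The Gauss-Newton method and its second-order relatives are the standard tools for the problem

$$(P)\qquad \min f(x):=h(F(x)),$$

where $h:R^m\to R\cup\{+\infty\}$ is proper, closed and convex and $F:R^n\to R^m$ is twice continuously differentiable. Minimax problems, penalty functions, and nonlinear and semidefinite programs all have this form. These methods keep $h$ intact and linearize its argument. Their subproblems thus have the form

$$\min\{h(Az+y^0)+q(z):z\in Z\},\tag{1}$$

where $A$ is linear, $q$ is quadratic and $Z$ is the whole space or a simple set such as a box.

Burke and Ferris [5] proved local quadratic convergence of the Gauss-Newton method near a regular point of the inclusion $F(x)\in C$, when $C$ is a set of weak sharp minima for $h$. Li and Wang [15] then showed that sharpness is superfluous, so that the rate is quadratic for every convex $h$ with minima set $C$. Both results concern solutions with zero residual, that is, with $F(x^*)\in C$. For minimax and constrained problems the residual is usually not zero.

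For nonzero residual one uses the Hessian of the Lagrangian and a second-order sufficient condition, and the convergence theorems depend on the structure of $h$. For nonlinear programs, Bonnans [2] treated unique multipliers. The stabilized method of Wright [22] and Hager [12] removes uniqueness. Fernández and Solodov [8] showed that it needs only second-order sufficiency and a good primal-dual starting point. Piecewise linear-quadratic $h$ was treated by Burke and Engle [4] and, without a constraint qualification, by Hang and Sarabi [13], who ask how to proceed without polyhedral structure. The nonpolyhedral results in [1,16] assume a qualification condition, such as uniqueness of the multiplier together with calmness of the multiplier mapping.

Our aim is to find what remains of Li and Wang's theorem when the residual is not zero. A superlinear rate independent of $h$ does exist, but it is $\exp(-\Theta(k^2/m))$ and not quadratic.

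Section 3 proves this rate locally, for Lipschitz $F''$, under second-order sufficiency for a single multiplier. The subproblems may be nonconvex and are solved globally up to a tolerance. If the Hessian of the Lagrangian is positive semidefinite, strongly convex subproblems without a trust region suffice. Section 4 proves a matching lower bound for all deterministic methods that learn about $h$ through (1), with $Z$ described by linear equations and a bounded number of linear inequalities. Methods that place the second-order terms of $F$ inside $h$, as in [7], are not of this kind. Throughout we count subproblems, not arithmetic operations.

The subproblem we use is that of [12,22] with a proximal term. The multiplier is selected by the center of gravity method [14,19]. The rule of cutting only when the current body is wide in the relevant direction is borrowed from dynamic pricing [6], and prescribed radii that enclose a solution are also used in [10]. The lower bound uses a resisting oracle in the sense of [18].

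We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|$ for the $\ell_1$ norm and $B$ for the closed Euclidean unit ball. The distance from $x$ to $S$ is $\operatorname{dist}(x,S)$. Finally, $Q_x(d):=\frac12F''(x)[d,d]\in R^m$.

## 2. Preliminaries

For $x\in R^n$, $\lambda\in R^m$ and $r,\theta>0$, consider the following function of $(d,w)\in R^n\times R^m$:

$$\varphi(d,w):=h\big(F(x)+F'(x)d+w\big)+\langle\lambda,Q_x(d)-w\rangle+\theta^4\Big(\|d\|^2+\frac{\|w\|^2}{r^2}\Big).\tag{2}$$

Since $h$ is proper and has an affine minorant, the infimum of $\varphi$ over $\|d\|_\infty\le r$, $w\in R^m$ is finite.

**Algorithm 1.** Let $x^0\in R^n$ and $\theta_0\in(0,e^{-10}]$ be given. Put $r_0=\theta_0^{10}$ and $\Lambda_0=\theta_0^{-1/2}B\subset R^m$. Iteration $k=0,1,\dots$ is as follows.

i) Let $\lambda^k$ be the centroid of $\Lambda_k$, and form $\varphi$ with $(x^k,\lambda^k,r_k,\theta_k)$. Find $(d^k,w^k)$ that minimizes $\varphi$ over $\|d\|_\infty\le r_k$ up to an error $\theta_k^4r_k^2$ in value. Put
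$$u^k=F(x^k)+F'(x^k)d^k+w^k-F(x^k+d^k),\qquad \tau_k=\max_{\mu\in\Lambda_k}\langle\mu-\lambda^k,u^k\rangle .$$

ii) (Null step.) If $\tau_k\ge\theta_k^3r_k^2$, keep $x^k,r_k,\theta_k$ unchanged and set
$$\Lambda_{k+1}=\{\mu\in\Lambda_k:\langle\mu-\lambda^k,u^k\rangle\le\tau_k/(2m)\}.$$

iii) (Serious step.) Otherwise keep $\Lambda_k$ unchanged and set
$$x^{k+1}=x^k+d^k,\qquad r_{k+1}=\theta_kr_k,\qquad\theta_{k+1}=e^{-1/m}\theta_k .$$

**Definition 1.** *Let $\bar y=F(\bar x)$. The second-order sufficient condition holds at $(\bar x,\lambda^*)$ if $\lambda^*\in\partial h(\bar y)$, $F'(\bar x)^T\lambda^*=0$ and*

$$2\langle\lambda^*,Q_{\bar x}(d)\rangle+\liminf_{t\downarrow0,\ v\to F'(\bar x)d}\frac{h(\bar y+tv)-h(\bar y)-t\langle\lambda^*,v\rangle}{t^2/2}>0\qquad\forall d\ne0.\tag{3}$$

The lower limit is the second subderivative of $h$ [21, Chapter 13]. We work with a weaker condition, which allows nonisolated solutions.

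**Definition 2.** *Let $f^*=f(\bar x)$ be finite. The augmented growth condition holds at $(\bar x,\lambda^*)$ if there are a closed set $S\ni\bar x$ on which $f=f^*$, and constants $\delta,\kappa>0$, $\rho\ge0$, such that*

$$h(F(x)+u)\ge f^*+\langle\lambda^*,u\rangle+\kappa\operatorname{dist}(x,S)^2-\rho\|u\|^2\qquad\forall x\in\bar x+\delta B,\ u\in R^m.\tag{4}$$

This is quadratic growth of the augmented Lagrangian. For $\hat x\in S$ with $\|\hat x-\bar x\|<\delta$, it implies

$$\lambda^*\in\partial h(F(\hat x)),\qquad F'(\hat x)^T\lambda^*=0.\tag{5}$$

For the first relation, take $x=\hat x$ in (4) and use convexity. For the second, take $u=F(\hat x)-F(x)$. This shows that $\hat x$ is a local minimizer of $\langle\lambda^*,F(x)\rangle+\rho\|F(x)-F(\hat x)\|^2$.

The next fact is known in various settings, see [17,20]. We include a proof for arbitrary $h$.

**Proposition 1.** *The second-order sufficient condition implies the augmented growth condition with $S=\{\bar x\}$.*

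*Proof.* Put $\tilde h(y)=h(y)-h(\bar y)-\langle\lambda^*,y-\bar y\rangle\ge0$. If the assertion fails, there are $x_j,u_j$ with $t_j:=\|x_j-\bar x\|\le1/j$ and
$$\tilde h(F(x_j)+u_j)+\langle\lambda^*,F(x_j)-\bar y\rangle+j\|u_j\|^2<t_j^2/j.$$
Then $t_j>0$. The middle term is $\langle\lambda^*,Q_{\bar x}(x_j-\bar x)\rangle+o(t_j^2)$, so $u_j=o(t_j)$. Along a subsequence, $(x_j-\bar x)/t_j$ tends to a unit vector $d$, and $(F(x_j)+u_j-\bar y)/t_j\to F'(\bar x)d$. Dividing by $t_j^2/2$ and passing to the limit contradicts (3). □

**Proposition 2.** *Let $\Lambda\subset R^m$ be a convex body with centroid $\lambda$, let $u\in R^m$, and put $\tau=\max_{\mu\in\Lambda}\langle\mu-\lambda,u\rangle$. Then*

a) *$\langle\lambda-\mu,u\rangle\le m\tau$ for all $\mu\in\Lambda$;*

b) *if $u\neq0$, the set $\{\mu\in\Lambda:\langle\mu-\lambda,u\rangle\le\tau/(2m)\}$ has volume at most $e^{-1/5}\operatorname{vol}\Lambda$.*

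*Proof.* Part a) follows from the classical inclusion $\lambda-\Lambda\subset m(\Lambda-\lambda)$, see [3].

By Grünbaum's theorem [11], the cap $\{\mu\in\Lambda:\langle\mu-\lambda,u\rangle\ge0\}$ has volume at least $e^{-1}\operatorname{vol}\Lambda$. Contract it by the factor $1-1/(2m)$ towards a point where $\tau$ is attained. The image lies in $\Lambda$, satisfies $\langle\mu-\lambda,u\rangle\ge\tau/(2m)$, and has at least half the volume of the cap. Since $1-1/(2e)<e^{-1/5}$, part b) follows. □

## 3. Superlinear convergence

The method does not try to approximate $\lambda^*$, which for general $h$ may be poorly determined. It only needs $\lambda^k-\lambda^*$ to be small in the single direction $u^k$. If $\Lambda_k$ is thin in that direction, the step is good. If it is not, a fixed fraction of $\Lambda_k$ can be discarded.

**Theorem 1.** *Let $h$ be proper, closed and convex. Suppose that the augmented growth condition holds at $(\bar x,\lambda^*)$, as it does under the second-order sufficient condition. Let $L$ be both a bound and a Lipschitz constant for $F''$ on $\bar x+\delta B$. Then there is $\bar\theta>0$, depending only on $m,n,\delta,\kappa,\rho,L$ and a bound for $\|\lambda^*\|$, with the following property. If $\theta_0\le\bar\theta$ and $\|x^0-\bar x\|\le\theta_0^{10}$, then the iterates of Algorithm 1 converge to a point $x^*\in S$, and*

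$$\|x^k-x^*\|\le\exp\Big(-\frac{(k-k_0)^2}{1352\,m}\Big)\qquad\forall k\ge k_0:=28\,m\ln(1/\theta_0).\tag{6}$$

*Proof.* For $x$ and $x+d$ in $\bar x+\delta B$, Taylor's formula gives

$$\begin{aligned}\|F(x+d)-F(x)-F'(x)d\|&\le L\|d\|^2,\\ \|F(x+d)-F(x)-F'(x)d-Q_x(d)\|&\le L\|d\|^3.\end{aligned}\tag{7}$$

Below, "for small $\theta$" refers to finitely many restrictions on $\bar\theta$, each involving only the listed constants. We show by induction that

$$r_k\le\theta_k^{10},\quad \operatorname{dist}(x^k,S)\le r_k,\quad\lambda^*+\theta_k^5B\subset\Lambda_k,\quad\|x^k-\bar x\|+2r_k/\theta_k^5\le\delta.\tag{8}$$

This holds at $k=0$ for small $\theta_0$. Assume it at $k$ and drop the index. Since $\lambda,\lambda^*\in\Lambda_0$ and $\theta\le\theta_0$, both vectors have norm at most $\theta^{-1/2}$.

Let $\hat x$ be a point of $S$ nearest to $x$. Put $\hat d=\hat x-x$ and $\hat w=F(\hat x)-F(x)-F'(x)\hat d$. Then $\|\hat d\|\le r$, and (7) gives
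$$\varphi(\hat d,\hat w)\le f^*+L\theta^{-1/2}r^3+(1+L^2)\theta^4r^2 .$$
Hence, for small $\theta$, the computed pair satisfies

$$\varphi(d,w)\le f^*+c\,\theta^4r^2,\qquad c:=L^2+3.\tag{9}$$

Since $\|d\|\le\sqrt n\,r$, we also have, for small $\theta$,

$$\|d\|\le r/\theta^5\le\theta^5.\tag{10}$$

In particular $x+d\in\bar x+\delta B$. Write $E=\|d\|^2+\|w\|^2/r^2$. The argument of $h$ in (2) equals $F(x+d)+u$. By (7), $\|u\|\le\|w\|+L\|d\|^2$ and $\|Q_x(d)-w+u\|\le L\|d\|^3$. Therefore (4) yields
$$\varphi(d,w)\ge f^*+\langle\lambda^*-\lambda,u\rangle+\kappa\operatorname{dist}(x+d,S)^2+\theta^4E-\rho\|u\|^2-L\theta^{-1/2}\|d\|^3.$$
By (8) and (10), for small $\theta$,
$$\rho\|u\|^2+L\theta^{-1/2}\|d\|^3\le\big(2\rho\theta^{20}+2\rho L^2\theta^{10}+L\theta^{9/2}\big)E\le\tfrac12\theta^4E .$$
Comparing with (9), we obtain the basic inequality

$$\kappa\operatorname{dist}(x+d,S)^2+\tfrac12\theta^4E\le\langle\lambda-\lambda^*,u\rangle+c\,\theta^4r^2.\tag{11}$$

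Suppose that the step is null, and let $\mu\in\lambda^*+\theta^5B$. Since $\|w\|\le r\sqrt E\le r^2+E$, we have $\|u\|\le r^2+(L+1)E$. Thus (11) gives, for small $\theta$,
$$\langle\mu-\lambda,u\rangle\le\theta^5\|u\|+c\,\theta^4r^2-\tfrac12\theta^4E\le(c+1)\theta^4r^2\le\frac{\theta^3r^2}{2m}\le\frac{\tau}{2m}.$$
So $\mu\in\Lambda_{k+1}$, and (8) is preserved.

Suppose that the step is serious. By Proposition 2a), $\langle\lambda-\lambda^*,u\rangle\le m\theta^3r^2$. Then (11) gives, for small $\theta$,
$$\operatorname{dist}(x+d,S)^2\le\kappa^{-1}(m\theta^3+c\,\theta^4)r^2\le\theta^2r^2=r_{k+1}^2.$$
Since $\theta\le e^{-10}$, we also have $r_{k+1}\le\theta_{k+1}^{10}$ and

$$r_{k+1}/\theta_{k+1}^5\le\tfrac12\,r/\theta^5.\tag{12}$$

With (10), this preserves the last relation in (8). The third is preserved because $\theta_{k+1}<\theta$. The induction is complete.

Let $j$ be the number of serious steps among the first $k$ iterations. Then
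$$\theta_k=\theta_0e^{-j/m},\qquad r_k=\theta_0^{10+j}e^{-j(j-1)/(2m)}.$$
By (8), $\operatorname{vol}\Lambda_k\ge\operatorname{vol}(\theta_k^5B)$. Proposition 2b) therefore gives $\theta_k^{5m}\le e^{-(k-j)/5}\theta_0^{-m/2}$. Consequently,

$$k\le26j+k_0,\qquad 2r_k/\theta_k^5=2\theta_0^{5+j}e^{(11j-j^2)/(2m)}\le e^{-j^2/(2m)}.\tag{13}$$

In particular $r_k\to0$. By (10) and (12), $x^k$ converges to a point $x^*$ with $\|x^k-x^*\|\le2r_k/\theta_k^5$. By (8), $x^*\in S$. Now (6) follows from (13). □

When the Hessian of the Lagrangian is positive semidefinite, directions of negative curvature also give valid cuts. Nonconvex subproblems and the trust region can then be avoided.

**Algorithm 2.** Proceed as in Algorithm 1, with two changes.

i) If some unit vector $v$ satisfies $\langle\lambda^k,Q_{x^k}(v)\rangle<-\theta_k^4/2$, solve no subproblem. Put $u^k=-Q_{x^k}(v)$, compute $\tau_k$, and take a null step regardless of its size.

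ii) Otherwise $\varphi$ is strongly convex. Carry out the iteration without the constraint $\|d\|_\infty\le r_k$.

**Theorem 2.** *In addition to the hypotheses of Theorem 1, assume that $\langle\lambda^*,Q_x(d)\rangle\ge0$ for all $d$ and all $x\in S\cap(\bar x+\delta B)$. Then the conclusion of Theorem 1 holds for Algorithm 2.*

*Proof.* We repeat the induction, with the same notation. In case i), $u\ne0$. For $\mu\in\lambda^*+\theta^5B$ and small $\theta$,
$$\langle\mu,Q_x(v)\rangle\ge\langle\lambda^*,Q_{\hat x}(v)\rangle-L\theta^{-1/2}r-L\theta^5\ge-\theta^4/2>\langle\lambda,Q_x(v)\rangle .$$
Hence $\langle\mu-\lambda,u\rangle<0$, and (8) is preserved.

In case ii), (9) holds as before, and only (10) needs a new proof. The argument of $h$ in (2) equals $F(\hat x)+F'(x)(d-\hat d)+w-\hat w$. By (5), $\|F'(x)^T\lambda^*\|\le L\theta^{-1/2}r$. The subgradient inequality at $F(\hat x)$ then gives
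$$\varphi(d,w)\ge f^*-\theta^{-1/2}\big(Lr\|d\|+2\|w\|+2Lr^2\big)+\tfrac12\theta^4E.$$
With $t=\sqrt E/r$, this and (9) imply
$$\tfrac12\theta^4t^2\le\theta^{-1/2}\big((L+2)t+2L+c\big).$$
For small $\theta$ this forces $t\le\theta^{-5}$, which proves (10). The rest of the proof is unchanged. □

For finite $h$, suitable $x^0$ and $\theta_0$ can be found by restarting from the iterates of a global method, for instance the line search method of [5]. Put
$$\chi(x)=f(x)-\min\{h(F(x)+F'(x)d):\|d\|_\infty\le1\}.$$
This function is nonnegative and locally Lipschitz. It vanishes exactly at the stationary points, where $0\in F'(x)^T\partial h(F(x))$.

**Algorithm 3.** Let a sequence $\{z^i\}\subset R^n$ be given. For $i=1,2,\dots$ and $l=1,\dots,i$, run Algorithm 1 with $x^0=z^i$ and $\theta_0=e^{-10l}$. Abandon the run as soon as $\operatorname{vol}\Lambda_k<\operatorname{vol}(\theta_k^5B)$ or $\chi(x^k)>\sqrt{r_k}$.

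**Theorem 3.** *Let $h$ be finite and convex and let $F''$ be locally Lipschitz. Suppose that $\{z^i\}$ has a cluster point at which the augmented growth condition holds for some multiplier. Then some run of Algorithm 3 is never abandoned. Its iterates converge to a stationary point $x^*$ and satisfy (6) with the right side multiplied by $\sqrt n$.*

*Proof.* Fix a large $l$. For infinitely many $i$, the run $(i,l)$ meets the conditions of Theorem 1. In such a run (8) holds, so the volume test is passed. By (5), $\chi$ vanishes on $S$ near the cluster point. Hence $\chi(x^k)\le Mr_k\le\sqrt{r_k}$, where $M$ is a local Lipschitz constant of $\chi$. So not every run is abandoned.

In any run that is not abandoned, the volume test gives (13). As $\|d^k\|\le\sqrt n\,r_k$, the iterates converge and $\|x^k-x^*\|\le2\sqrt n\,r_k$. The other test gives $\chi(x^*)=0$. □

The limit in Theorem 3 need not be the given cluster point, and we claim no bound on the work spent in abandoned runs.

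*Example 1.* Let $F=(F_0,G)$ and let $D$ be a nonempty closed convex set. Put $h(y_0,y)=y_0$ for $y\in D$ and $h=+\infty$ otherwise. Then (P) is the problem of minimizing $F_0(x)$ subject to $G(x)\in D$. For nonlinear programs, (3) is the classical second-order sufficient condition. For semidefinite programs it is the usual condition with the curvature term [17]. Theorem 1 applies when $F''$ is Lipschitz and (3) holds for one multiplier. Strict complementarity and all constraint qualifications may fail, and the other multipliers may violate (3).

## 4. A lower bound

For special classes of $h$, the rate (6) can be improved to a quadratic one. We now show that this is impossible for general $h$.

Fix an integer $K\ge0$. A *query* is a problem (1) in any number of variables, where $q$ is any quadratic function, convex or not, and $Z$ is given by any number of linear equations and at most $K$ linear inequalities. The *answer* consists of the optimal value, the set of all global solutions $z$, and the germ of $h$ at $Az+y^0$ for each of them.

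A *deterministic method* knows $F$. After $k$ queries it chooses a point $x^k$ and its next query as arbitrary functions of the previous answers.

Values, subgradients and proximal points of $h$ can each be obtained by one query. So can Gauss-Newton steps, Newton and quasi-Newton steps, and second-order corrections, with no trust region or with a polyhedral one. With exact solution of the subproblems, Algorithm 1 is a method with $K=2n$, and Algorithm 2 is a method with $K=0$.

In this section, products and squares of vectors are taken componentwise.

**Theorem 4.** *Let $n\ge1$, $m=2n$, $F(x)=(x,x^2)$ and $t_0\in(0,1]$. For every deterministic method with at most $K$ inequalities per query, there is a finite convex function $h$ on $R^m$ with the following properties.*

a) *The function $h$ has a set of weak sharp minima. The function $f$ is strongly convex, and its minimizer satisfies $\|x^*\|\le2t_0$.*

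b) *Inequality (4) holds for all $x$ and $u$, with $S=\{x^*\}$, $\kappa=1$, $\rho=0$ and $\|\lambda^*\|\le8+2\sqrt n$. Moreover, $\langle\lambda^*,Q_x(d)\rangle\ge\|d\|^2$.*

c) *For all $k\ge0$,*
$$\|x^k-x^*\|\ge t_0\,\big(2^{4K+22}m\big)^{-(k+1)}\,2^{-(K+4)(k+1)(k+2)/m}.\tag{14}$$

We construct $h$ along a branch of a tree. Put
$$T=2^{K+2},\qquad\gamma_k=\frac{(4T)^{-2-k/n}}{n},\qquad\alpha_k=\frac{\gamma_{k+1}}{2000\,T^2},\qquad t_{k+1}=\alpha_kt_k .$$

A *node* is a pair $(a,\Omega)$ consisting of a point and a box in $R^n$. The root, of level $0$, is $(0,[1,2]^n)$. Given a node $(a,\Omega)$ of level $k$, let $i\in\{1,\dots,n\}$ be congruent to $k+1$ modulo $n$. Contract $\Omega$ about its center by the factor $1-1/(2n)$, and cut the result into $2T$ equal slices along coordinate $i$. Let $\Omega^1,\dots,\Omega^T$ be every second slice. The node has the $T^2$ *children*
$$\big(a+(p/T)t_ke_i,\ \Omega^l\big),\qquad p,l=1,\dots,T.$$

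Since $(1-1/(2n))^n\ge1/2$, each side of a box of level $k$ has length at least $(4T)^{-1-k/n}=4Tn\gamma_k$. Consequently,

$$\Omega^l+\gamma_k[-1,1]^n\subset\Omega,\qquad|\omega_i-\omega_i'|\ge\gamma_k\quad(\omega\in\Omega^l,\ \omega'\in\Omega^{l'},\ l\ne l').\tag{15}$$

For $y=(y',y'')\in R^n\times R^n$, put $s_a(y)=y''-2ay'+a^2$. Then $s_a(F(x))=(x-a)^2$ and

$$s_{a+b}(y)=s_a(y)-2b(y'-a)+b^2.\tag{16}$$

Along an infinite branch $(a_k,\Omega_k)$ we have $|a_j-a_k|\le2t_k$ for $j\ge k$. Define
$$g_k(y)=\max_{\omega\in\Omega_k}\langle\omega,s_{a_k}(y)\rangle+10t_k|y'-a_k|-30t_k^2,$$
$$h_k=\max\{-1,g_0,\dots,g_k\},\qquad h=\sup_kh_k,$$
$$V_k=\{y:\gamma_k|s_{a_k}(y)|+t_k|y'-a_k|\le40t_k^2\}.$$
The function $h_k$ is convex and polyhedral. Both $h_k$ and $V_k$ depend only on the branch up to level $k$. By the choice of $\alpha_k$,

$$|y'-a_{k+1}|\le40\alpha_kt_k,\qquad|s_{a_{k+1}}(y)|\le\alpha_kt_k^2\qquad\forall y\in V_{k+1}.\tag{17}$$

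**Lemma 1.** *For every branch and every $k\ge0$:*

i) *$h_k\le h\le h_k+40t_k^2$, and $h=h_k$ outside $V_k$;*

ii) *$g_{k+1}>h_k$ on $V_{k+1}$;*

iii) *assertions a) and b) of Theorem 4 hold with $x^*=\lim a_k$.*

*Proof.* i) Let $j>k$, $\xi=y'-a_k$ and $s=s_{a_k}(y)$. For $\omega\in\Omega_j$, (15) and (16) give
$$\langle\omega,s_{a_j}(y)\rangle\le\max_{\omega'\in\Omega_k}\langle\omega',s\rangle-\gamma_k|s|+8t_k|\xi|+8t_k^2 .$$
Also $10t_j|y'-a_j|\le t_k(|\xi|+2t_k)$. Hence
$$g_j(y)\le g_k(y)-\gamma_k|s|-t_k|\xi|+40t_k^2,$$
which proves i).

ii) Let $y\in V_{k+1}$, $\xi=y'-a_{k+1}$ and $s=s_{a_{k+1}}(y)$. By (17),
$$g_{k+1}(y)\ge-(2\alpha_k+30\alpha_k^2)t_k^2>-t_k^2\ge-1.$$
For $j\le k$, put $b=a_j-a_{k+1}$, so that $|b|\le2t_j$. By (16) and (17),
$$g_j(y)\le2|s|+4|b||\xi|+2|b|^2+10t_j(|b|+|\xi|)-30t_j^2\le(722\alpha_k-2)t_j^2\le-t_k^2 .$$

iii) By i), $h$ is finite. Since $|x^*-a_k|\le2t_k$, we have $\|x^*\|\le2t_0$ and $g_k(F(x^*))\le-2t_k^2$. Thus $f(x^*)\le0$.

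Take $\omega^*\in\bigcap_k\Omega_k$. Letting $k\to\infty$ in $g_k(y)\ge\langle\omega^*,s_{a_k}(y)\rangle-30t_k^2$ gives $h(y)\ge\langle\omega^*,s_{x^*}(y)\rangle$. With $\lambda^*=(-2x^*\omega^*,\omega^*)$, it follows that
$$h(F(x)+u)\ge\|x-x^*\|^2+\langle\lambda^*,u\rangle .$$
So $f(x^*)=0$. Since $\omega^*\in[1,2]^n$, assertion b) follows.

As $f\ge0$, we have $f=\sup_kg_k\circ F$. Each function $g_k\circ F-\|\cdot\|^2$ is convex, so $f$ is strongly convex. Finally, lowering $y''_1$ by $t>0$ lowers every $g_k$ by at least $t$. Hence $\min h=-1$, and the minima set $C$ satisfies $h(y)\ge-1+\operatorname{dist}(y,C)$. □

Fix a node of level $k$ and a query. Call a child *exposed* if the query, posed for that child's function $h_{k+1}$, has a solution $z$ with $Az+y^0\in V_{k+1}$. The next lemma is the main point. The children lie along a parabola, and a quadratic model cannot follow it for two different slopes of $h$ at once.

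**Lemma 2.** *At most $2^{K+1}T$ children are exposed.*

*Proof.* Write $t=t_k$ and $\alpha=\alpha_k$. On $R^m$ use the affine coordinates $(\xi,s)=(y'-a_k,s_{a_k}(y))$, which are common to all children.

Choose one solution $z$ as above for each exposed child. If the child has displacement $b=(p/T)te_i$, then by (16) and (17) the point $Az+y^0$ satisfies

$$|\xi-b|\le40\alpha t,\qquad|s-b^2|\le81\alpha t^2.\tag{18}$$

Suppose that the lemma is false. Then more than $2T$ of the chosen solutions have the same set of active inequalities. Let $W$ be the direction space of the affine set defined by the equations of $Z$ and these active constraints. The differences of these solutions lie in $W$, and each solution $z$ is a local minimizer on $z+W$.

By Lemma 1ii), near $Az+y^0$ the function $h_{k+1}$ equals
$$\max_{\omega\in\Omega^l}\langle\omega,s-2b\xi+b^2\rangle+10\alpha t|\xi-b|-30t_{k+1}^2 .$$
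Let $\tilde A$ be the linear part of the map $z\mapsto(\xi,s)$. First-order optimality gives a subgradient $(\pi,\omega)$ with

$$\|\pi\|_\infty\le5t,\qquad\omega\in\Omega^l,\qquad\tilde A^T(\pi,\omega)+\nabla q(z)\perp W.\tag{19}$$

Among more than $2T$ children there are three with indices $p_1<p_2<p_3$. There are also two with the same $p$ and different $l$, which we label $4$ and $5$. Write $p_2=\nu p_1+(1-\nu)p_3$. For any quantity $X$ attached to the children, put
$$DX=\nu X_1+(1-\nu)X_3-X_2,\qquad D'X=X_4-X_5 .$$

Apply $D$ to the orthogonality relation in (19) and test it with $D'z\in W$. Then do the same with $D$ and $D'$ exchanged. Since the Hessian of $q$ is symmetric, we obtain

$$\langle D\xi,D'\pi\rangle+\langle Ds,D'\omega\rangle=\langle D'\xi,D\pi\rangle+\langle D's,D\omega\rangle.\tag{20}$$

We have $Db=D'b=D'(b^2)=0$ and $D(b^2)=\beta t^2e_i$, where
$$\beta=(p_2-p_1)(p_3-p_2)/T^2\ge T^{-2}.$$
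By (18),
$$|D\xi|,\ |D'\xi|\le80\alpha t,\qquad|Ds-\beta t^2e_i|,\ |D's|\le162\alpha t^2 .$$
In the $\ell_\infty$ norm, $D\pi$ and $D'\pi$ are at most $10t$, while $D\omega$ and $D'\omega$ are at most $1$. By (15), $|(D'\omega)_i|\ge\gamma_k$. Thus (20) implies
$$\gamma_kt^2/T^2\le2(800+162)\alpha t^2,$$
contrary to the definition of $\alpha_k$. □

*Proof of Theorem 4.* We choose the branch inductively, so that the first $k$ answers are the same for all branches through the chosen node of level $k$. That node then determines $x^k$ and query number $k+1$.

By Lemma 2, at most $2^{K+1}T$ children are exposed by this query. At most $T$ children satisfy $\|a_{k+1}-x^k\|<t_k/(2T)$. Since $T^2>2^{K+1}T+T$, we can choose a child of neither kind.

We claim that, for every branch through this child, the answer for $h$ equals the answer for $h_{k+1}$. If $Z$ is empty this is clear. If the optimal value for $h_{k+1}$ is $-\infty$, the same holds for $h$ by Lemma 1i).

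Otherwise the query for $h_{k+1}$, written in epigraph form, is a quadratic program that is bounded below. Such a program attains its minimum [9]. The child is not exposed, so all its solutions are mapped into the open complement of $V_{k+1}$. There $h=h_{k+1}$, while $h\ge h_{k+1}$ everywhere. Hence the optimal values, solution sets and germs coincide. This proves the claim and completes the induction.

For the resulting branch, a) and b) hold by Lemma 1iii). Moreover,
$$\|x^k-x^*\|\ge\frac{t_k}{2T}-2t_{k+1}\ge t_{k+1}=t_0\,(32000\,nT^4)^{-(k+1)}(4T)^{-(k+1)(k+2)/(2n)} .$$
Since $4T=2^{K+4}$ and $32000\,nT^4\le2^{4K+22}m$, this gives (14). □

*Remark.* Let $K=0$ and $m=2n$. For small $t_0$, the problems in Theorem 4 satisfy the hypotheses of Theorem 2 with $x^0=0$ and a common $\theta_0$. On this class, the optimal worst-case number of subproblems for accuracy $\varepsilon$ therefore lies between
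$$\big(\tfrac35-o(1)\big)\sqrt{m\ln(1/\varepsilon)}\qquad\text{and}\qquad\big(37+o(1)\big)\sqrt{m\ln(1/\varepsilon)}$$
as $\varepsilon\to0$. For any fixed $K$, (14) also excludes every R-order greater than one, already for one variable and $m=2$. At regular solutions with zero residual, by contrast, $O(\ln\ln(1/\varepsilon))$ subproblems suffice for every convex $h$ [15].
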